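# Instance-Optimal Privacy Amplification by Shuffling for Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Imola, Roy Chowdhury and Chaudhuri showed that shuffling amplifies metric differential privacy (DP) when many items of a dataset change. Their bound adds up the costs of the individual changes, and it treats any two items as if they were maximally far apart. We determine the privacy of shuffling one dataset at a time.

We make two contributions. First, we prove an amplification theorem that handles all changed items together. It is stated in terms of an explicit *crowd profile* of the data, and it holds in every metric space. It also covers approximate metric DP, at an additive cost proportional to the number of changed items. This answers both questions that Imola et al. left open about their theorem. Second, we prove a matching lower bound. Fix any dataset in any geodesic space, and give each item any displacement budget up to $1/\alpha_0$, where $\alpha_0$ is the local privacy parameter. The crowd profile then gives the optimal $\varepsilon$ at every small $\delta$, up to universal constant factors.

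## 1 Introduction

Metric DP [CABP13] makes two inputs hard to distinguish when they are close, which suits data such as locations and word embeddings. A user usually holds many such items. Imola, Roy Chowdhury and Chaudhuri [IRC24] therefore measure a change in a user's data by the earth mover's distance. Their general-purpose mechanism applies an $\alpha_0$-metric-private randomizer $\mathcal A$ to each item and shuffles the results:
$$\mathcal M(x)=\mathsf{Shuffle}(\mathcal A(x_1),\dots,\mathcal A(x_m)).$$

Their main result [IRC24, Theorem 4.3] concerns a space of diameter at most 1. Suppose item $i$ moves by distance $v_i$ and $k$ items move in total. Put $U=\sum_i\min\{1,\alpha_0v_i\}$. If $me^{-\alpha_0}>16\ln(4m/\delta)$, their argument gives privacy parameters $(\varepsilon,\delta e^{\varepsilon})$ with
$$\varepsilon=O\Big(U\sqrt{e^{\alpha_0}\ln(4k/\delta)/m}\Big).\tag{1}$$
(They state the bound through $\|v\|_0$ and $\|v\|_1$, using concavity.) The proof applies the clone analysis of [FMT21] to one item at a time and then invokes group privacy. They ask whether a joint analysis of all items is tighter, and whether the theorem extends to approximate metric DP.

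Bound (1) ignores the geometry of the data in two ways. An item in a dense region is hidden by far more than $me^{-\alpha_0}$ others. Also, items in different regions are hidden by different crowds, so their costs should not add linearly. We show how to account for both effects with only a constant-factor loss.

### 1.1 Details of Our Contributions

For a set $T$ of items, let $N(T)$ count all items in the dataset, each discounted exponentially by its distance to $T$. Let $u(T)=\sum_{i\in T}\min\{1,\alpha_0v_i\}$. Our results concern the following quantity, defined precisely in Section 3:
$$\mathcal E=\inf_{0<\tau\le1}\Big\{\tau\ln\tfrac1\delta+\frac1\tau\int_0^\tau\max_{T}\big(u(T)-tN(T)\big)\,dt\Big\}.$$

**Theorem 1.1** (Informal version of Theorem 4.1). *Shuffling the outputs of an $(\alpha_0,\delta_0)$-metric-private randomizer gives privacy parameters $(O(\mathcal E),\ \delta+O(k\delta_0))$, provided that every item that moves farther than $1/\alpha_0$ has a large enough crowd.*

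**Theorem 1.2** (Informal version of Theorem 5.1). *Fix any dataset in a geodesic space and any displacement budgets $v_i\le1/\alpha_0$. For small $\delta$, the worst privacy loss over all pure randomizers and all moves within these budgets is $\Theta(\mathcal E)$.*

The constants do not depend on the space, its dimension, the dataset, $m$, $v$, $\alpha_0$ or $\delta$. We have not optimized them.

| | [IRC24, Theorem 4.3] | This paper |
|---|---|---|
| Domain | diameter at most 1 | any metric space |
| Randomizer | pure | pure or approximate |
| Information used | $m,\ \lVert v\rVert_0,\ \lVert v\rVert_1$ | all positions and displacements |
| Matching lower bound | not given | at every dataset, for $v_i\le 1/\alpha_0$ |

## 2 Background

### 2.1 Differential Privacy

Distributions $P,Q$ are *$(\varepsilon,\delta)$-indistinguishable* if $P(O)\le e^\varepsilon Q(O)+\delta$ and $Q(O)\le e^\varepsilon P(O)+\delta$ for every event $O$.

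**Definition 2.1.** A randomizer $\mathcal A$ on a metric space $(\mathcal X,d)$ is *$(\alpha_0,\delta_0)$-$d_{\mathcal X}$-DP* if $\mathcal A(a)$ and $\mathcal A(b)$ are $(\alpha_0d(a,b),\delta_0)$-indistinguishable for all $a,b\in\mathcal X$.

A space is *geodesic* if any two points are joined by an isometric copy of an interval. Examples include convex subsets of normed spaces and the sphere with its surface distance.

### 2.2 Earth Mover's Distance

For two datasets of $m$ items each, $d_{\mathsf{EM}}$ equals $\min_\pi\frac1m\sum_id(x_i,x'_{\pi(i)})$, where $\pi$ ranges over permutations. Suppose $n$ users hold $m$ items each. Following [IRC24], a mechanism is *$(\alpha,\delta)$-bounded $d_{\mathsf{EM}}$-DP* if changing one user's data by earth mover's distance $r$ always gives $(\alpha r,\delta)$-indistinguishable outputs. The local model is the case $n=1$.

**Notations.** Throughout, $0<\delta\le1/e$ and $L=\ln(1/\delta)$. For a vector $u$, we write $u(T)=\sum_{i\in T}u_i$.

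## 3 Definition of the Crowd Profile

Fix $x,x'\in\mathcal X^m$ and $\alpha_0>0$. Set
$$v_i=d(x_i,x_i'),\qquad u_i=\min\{1,\alpha_0v_i\},\qquad k=\|v\|_0 .$$
Item $i$ is a *mover* if $v_i>0$. Its move is *long* if $\alpha_0v_i>1$, and *short* otherwise. We measure how well item $j$ can imitate item $i$ by
$$\kappa_{ij}=\min\big\{e^{-\alpha_0d(a,b)}:a\in\{x_i,x_i'\},\ b\in\{x_j,x_j'\}\big\}.$$

**Definition 3.1.** The *crowd* of $T\subseteq[m]$ is $N(T)=\sum_{j=1}^m\max_{i\in T}\kappa_{ij}$, with $N(\emptyset)=0$. The *crowd profile* is
$$G(t)=\max_{T\subseteq[m]}\big(u(T)-tN(T)\big).$$
We put
$$\Psi(\tau)=\int_0^\tau G(t)\,dt,\qquad \mathcal E=\inf_{0<\tau\le1}\Big(\tau L+\frac{\Psi(\tau)}\tau\Big).$$

The function $G$ is continuous, nonnegative and nonincreasing. If each member of a crowd can absorb $t$ units of displacement, then $G(t)$ is the largest amount that any group of items leaves exposed. Since $N$ is submodular, $G(t)$ can be computed in polynomial time.

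**Bounding the Profile.** Give each mover a share $b_i>0$, such that $b(T)\le N(T)$ for every set $T$ of movers. Let $\mu^2=\sum_iu_i^2/b_i$, summed over movers. Then $G(t)\le\sum_i(u_i-tb_i)_+$, so $\Psi\le\mu^2/2$. Taking $\tau=\min\{1,\mu/\sqrt L\}$ gives
$$\mathcal E\le2\mu\sqrt L+\mu^2.\tag{2}$$

## 4 Amplification for All Items at Once

**Theorem 4.1.** *There is a universal constant $C$ with the following property. Let $\mathcal A$ be $(\alpha_0,\delta_0)$-$d_{\mathcal X}$-DP on any metric space, and let $x,x'\in\mathcal X^m$. Suppose $N(\{i\})\ge C(L+\mathcal E)$ for every long move $i$. Then $\mathcal M(x)$ and $\mathcal M(x')$ are*
$$\big(C\mathcal E,\ \delta+Ck\delta_0\big)\text{-indistinguishable}.$$

**Remarks.** If all moves are short, there is no condition on crowds. For long moves some condition is needed: when $m=1$ we have $\mathcal E\le1$, while the loss of randomized response is unbounded as $\alpha_0v_1\to\infty$. The hypothesis of (1) is a condition of the same kind.

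The term $k\delta_0$ has the optimal order. To see this, let $\mathcal A$ reveal its input with probability $\delta_0$ and otherwise output a fixed symbol. If the $k$ moved points of $x$ are absent from $x'$, the additive parameter must be at least $1-(1-\delta_0)^k$.

**Proof Sketch.** The full proof is in Appendix B. We move all items simultaneously along a path of product distributions. The derivative of an event's probability is then its correlation with a sum of scores, one per mover. Because the event is symmetric, an antisymmetric correction transfers the score of item $i$ to other items without changing this correlation. A linear program chooses the transfers. Each item may spend its full capacity once at *every* dyadic scale, since the resulting loads form a geometric series. A concentration bound for the transferred scores gives a differential inequality, which we integrate.

**Comparison with Group Privacy.** If the diameter is at most 1, then $N(T)\ge me^{-\alpha_0}$ for nonempty $T$. Taking $b_i=me^{-\alpha_0}u_i/U$ in (2) gives
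$$\mathcal E\le2U\sqrt{e^{\alpha_0}L/m}+U^2e^{\alpha_0}/m.\tag{3}$$
Once its failure probability $\delta e^\varepsilon$ is rescaled to $\delta$, bound (1) has this form with $\ln(4k/\delta)$ in place of $L$. So the crudest choice of shares already removes the $\ln k$. Other choices gain much more.

**Concrete Example.** Place $m$ locations on a regular grid in a square of diameter 1, and let $1\le\alpha_0\le\sqrt m$. Take $k$ of them that are pairwise more than $2/\alpha_0$ apart, and move each by $r\le1/\alpha_0$. The balls of radius $1/\alpha_0$ around the movers are disjoint, and each holds $\Omega(m/\alpha_0^2)$ items. Hence (2) holds with
$$\mu=O\big(\alpha_0r\cdot\alpha_0\sqrt{k/m}\big).$$
The corresponding coefficient in (1) is $\alpha_0r\cdot e^{\alpha_0/2}k/\sqrt m$. We gain a factor of order $\sqrt k\,e^{\alpha_0/2}/\alpha_0$. Moreover, (1) requires $\alpha_0<\ln m$, while here amplification persists until $\alpha_0$ is of order $\sqrt m$.

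**Comparison with Dividing the Clones.** A natural extension of [FMT21] lets item $j$ devote a fraction $a_{ij}$ of its probability to cloning item $i$, where $\sum_ia_{ij}\le1$. This corresponds to shares $b_i=\sum_ja_{ij}\kappa_{ij}$. Such shares can lose an unbounded factor.

Take $\alpha_0=1$. For $l=1,\dots,R$, put $\lceil e^l\rceil$ items at the point $l\in\mathbb R$, and move each by $e^{-l/2}$. Shares of the above form satisfy $\sum_ib_ie^{-x_i}\le\sum_je^{-x_j}\le2R$. By Cauchy–Schwarz, they give $\mu^2\ge R/2=\Omega(\ln m)$.

On the other hand, a set $T$ whose rightmost point is $l$ has $N(T)=\Omega((R-l+1)e^l)$. So $b_i=c(R-x_i+1)$ is admissible in (2) for a small constant $c$. This gives $\mu^2=O(\ln\ln m)$.

## 5 Optimality at Every Dataset

Now fix a dataset $x\in\mathcal X^m$ and budgets $v_1,\dots,v_m\ge0$. Let $\varepsilon^*(x,v,\delta)$ be the infimum of all $\varepsilon\ge0$ such that $\mathcal M(x)$ and $\mathcal M(x')$ are $(\varepsilon,\delta)$-indistinguishable for every $(\alpha_0,0)$-$d_{\mathcal X}$-DP randomizer and every $x'$ with $d(x_i,x_i')\le v_i$ for all $i$.

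Let $\mathcal E(x,v,\delta)$ be the quantity of Definition 3.1, computed with $u_i=\alpha_0v_i$ and $\kappa_{ij}=e^{-\alpha_0d(x_i,x_j)}$.

**Theorem 5.1.** *There are universal constants $c,C>0$ such that the following holds. For every geodesic space $\mathcal X$, every $\alpha_0>0$, every $x\in\mathcal X^m$, every $v$ with $v_i\le\min\{1/\alpha_0,\operatorname{diam}\mathcal X\}$, and every $\delta\in(0,1/e]$,*
$$c\,\mathcal E(x,v,\delta)-2\sqrt\delta\ \le\ \varepsilon^*(x,v,\delta)\ \le\ C\,\mathcal E(x,v,\delta).$$

**Remarks.** The bounds match whenever $\sqrt\delta\le c\mathcal E/4$. Some correction of this kind is unavoidable, because $\varepsilon^*=0$ once $\delta$ exceeds the worst-case total variation distance.

Every metric space embeds isometrically in a normed space. So, in this range, no general bound that depends only on the distances $d(x_i,x_j)$ and the budgets $v_i$ can improve on Theorem 4.1 by more than a constant factor.

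**Proof Sketch.** The full proof is in Appendix C. At each dyadic $t$, take a set attaining $G(t)$. We reshape these sets into layers, so that layers with very different indices are far apart. One randomizer can then report a nearby layer without splitting its privacy budget across scales. It also reports a sign whose bias responds to the moves. A weighted sum of the signs distinguishes the two datasets.

**Open Questions.** We do not prove optimality for long moves. Theorem 5.1 also takes the worst case over the directions of the moves. For one prescribed pair $x,x'$, the moves may partly cancel, and a characterization of that case remains open.

## 6 Application to $d_{\mathsf{EM}}$-DP

The next result extends [IRC24, Theorem 4.4] to approximate randomizers. It also removes the factor $m$ inside the logarithm and the exponential factor multiplying $\delta$.

**Corollary 6.1.** *Suppose $\operatorname{diam}\mathcal X\le1$, the randomizer $\mathcal A$ is $(\alpha_0,\delta_0)$-$d_{\mathcal X}$-DP, and $n$ users hold $m$ items each. Put $N_0=mne^{-\alpha_0}$. Shuffling all $mn$ reports is $(\alpha,\delta+O(m\delta_0))$-bounded $d_{\mathsf{EM}}$-DP, with*
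$$\alpha=O\Big(m\alpha_0\Big(\sqrt{L/N_0}+m\min\{1,\alpha_0\}/N_0\Big)\Big).$$

*Proof.* Order the changed user's items by an optimal matching. Then $k\le m$, $U\le m\alpha_0d_{\mathsf{EM}}$ and $U\le m\min\{1,\alpha_0\}$.

Suppose both $L$ and $m\min\{1,\alpha_0\}$ are at most a small constant times $N_0$. Then (3), applied to $mn$ items, verifies the hypothesis of Theorem 4.1 and gives the claim. Otherwise the claimed $\alpha$ is at least $m\alpha_0$ for a suitable implied constant, and basic composition suffices. ∎

## 7 Related Work

**Amplification by Shuffling.** Amplification was established in [EFMRTT19, CSUZZ19] and sharpened through privacy blankets [BBGN19] and clones [FMT21, FMT23]. The approximate-DP bound of [FMT21] pays $\delta_0$ for every item, changed or not. Those authors also treat adaptive randomizers, which we do not. More recent work gives precise numerical or asymptotic results for a given randomizer when one item changes [SCW25, TL26, Shv26].

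**Metric DP.** Fernandes, Dras and McIver [FDM19] analyzed item-wise release by composition. Wang et al. [W+23] bound amplification for a single change under a metric-private randomizer, using worst-case distances in the domain. Athanasiou, Chatzikokolakis and Palamidessi [ACP25] study particular mechanisms that combine metric privacy with a shuffler. The closest work to ours is [IRC24].

**Techniques.** The weights $\kappa_{ij}$ are metric versions of the clone probabilities of [FMT21]. The cancellation of antisymmetric functions comes from Stein's method of exchangeable pairs [Ste86], and decoupling by a random partition is standard. Lemma B.2 refines the usual decomposition of an approximately private pair into a pure pair and a remainder [KOV15]. The infimum defining $\mathcal E$ resembles the $K$-functional that governs tails of Rademacher sums [Mon90].

## 8 Conclusion

For short moves in a geodesic space, the crowd profile determines the privacy of shuffled metric-private reports at every dataset, up to universal constants. The upper bound extends to all metric spaces, to long moves with large crowds, and to approximate metric DP.

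## A Omitted Technical Details

**Fact A.1.** *If the $X_j$ are independent and $|\lambda X_j|\le1$, then*
$$\mathbb E\exp\Big(\lambda\sum_j(X_j-\mathbb EX_j)\Big)\le\exp\Big(\lambda^2\sum_j\mathbb EX_j^2\Big).$$

This follows from $e^z\le1+z+z^2$ for $|z|\le1$.

**Fact A.2.** *Let $0\le F\le1$ and $\varphi=\mathbb EF>0$. Write $\mathbb E_F[X]=\mathbb E[FX]/\varphi$. If $\mathbb Ee^X\le1$, then $\mathbb E_FX\le\ln(1/\varphi)$.*

Indeed, Jensen's inequality gives $\mathbb E_FX\le\ln\mathbb E_Fe^X\le\ln(1/\varphi)$.

## B Omitted Proofs from Section 4

We may assume $k\ge1$ and $\delta_0\le1/256$, since otherwise Theorem 4.1 is trivial for $C\ge256$. A number is *dyadic* if it equals $2^l$ for some $l\in\mathbb Z$.

### B.1 Routing the Displacements

A *routing* of a set $J$ of movers assigns to each $i\in J$ a dyadic number $t_i$ and a probability vector $(w_{ij})_{j\in[m]}$, such that
$$\sum_{i\in J:\,t_i=t}\frac{u_iw_{ij}}{\kappa_{ij}}\le2t\qquad\text{for all }j\text{ and all dyadic }t.\tag{4}$$

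**Lemma B.1.** *There is a routing $(t_i,\omega_i)$ of all movers such that $\sum_iu_i\min\{t_i,\tau\}\le64\Psi(\tau)$ for every $\tau>0$.*

*Proof.* For $t>0$, consider the linear program
$$\min\sum_iz_i\quad\text{subject to}\quad z_i+\sum_jf_{ij}\ge u_i\ \ \forall i,\qquad\sum_i\frac{f_{ij}}{\kappa_{ij}}\le t\ \ \forall j,\qquad f,z\ge0.$$
By duality, its value is
$$G^*(t)=\max_{g\in[0,1]^m}\big(\langle u,g\rangle-tH(g)\big),\qquad H(g)=\sum_j\max_i\kappa_{ij}g_i.$$

Given $g$, let $T=\{i:g_i>1/4\}$ and $g'=\min\{1,4g\}$. Then $g\le g'/4+\mathbf 1_T$. Also $g\ge g'/4$ and $g\ge\mathbf 1_T/4$, so $H(g)\ge H(g')/8+N(T)/8$. Therefore
$$G^*(t)\le\tfrac14G^*(t/2)+G(t/8).$$
Integrating gives $\int_0^\tau G^*\le\frac12\int_0^\tau G^*+8\Psi(\tau)$. Since $G^*$ is bounded, $\int_0^\tau G^*\le16\Psi(\tau)$.

For each dyadic $t$, fix an optimal solution $(f^t,z^t)$. Let $t_i$ be the smallest dyadic $t$ with $z_i^t\le u_i/2$. It exists because $z^t=0$ for large $t$, while always $z_i^t\ge u_i-mt$. Let $\omega_{ij}$ be proportional to $f_{ij}^{t_i}$. Then $u_i\omega_{ij}\le2f_{ij}^{t_i}$, which gives (4).

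For $s>0$, take a dyadic $t\in(s/2,s]$. If $t_i>s$, then $u_i<2z_i^t$. Hence $\sum_{i:\,t_i>s}u_i\le2G^*(t)\le2G^*(s/2)$. Integrating over $s\in(0,\tau)$ proves the lemma. ∎

We also need a routing of a single mover $i$. Put $N_i=N(\{i\})$ and $\omega'_{ij}=\kappa_{ij}/N_i$. Together with the dyadic number in $(1/(2N_i),1/N_i]$, this vector is a routing of $\{i\}$.

### B.2 Removing the Failure Events

Let $p_i,q_i$ be the densities of $\mathcal A(x_i),\mathcal A(x_i')$ with respect to a common measure. Define
$$c_i=\min\{p_i,q_i\},\qquad\bar c_i=\max\{p_i,q_i\},\qquad B_{ij}=\{y:\kappa_{ij}\bar c_i(y)>2c_j(y)\}.$$
The function $(\bar c_i-c_j/\kappa_{ij})_+$ is at most the sum of $(p-q/\kappa_{ij})_+$ over $p\in\{p_i,q_i\}$ and $q\in\{p_j,q_j\}$. Each of these four terms has integral at most $\delta_0$. On $B_{ij}$ the function exceeds $\bar c_i/2$. Hence $\int_{B_{ij}}\bar c_i\le8\delta_0$.

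For a mover $i$, let
$$\Omega_i=\Big\{y:\ \sum_j\omega_{ij}\mathbf 1_{B_{ij}}(y)\le\tfrac14\ \text{ and }\ \sum_j\omega'_{ij}\mathbf 1_{B_{ij}}(y)\le\tfrac14\Big\}.$$
Markov's inequality gives $\int_{\Omega_i^c}\bar c_i\le64\delta_0$.

**Lemma B.2.** *For each mover $i$, there are probability densities $\tilde p_i,\tilde q_i$ and a number $\eta_i\in[0,65\delta_0]$ such that:*

1. *$(1-\eta_i)\tilde p_i\le p_i$ and $(1-\eta_i)\tilde q_i\le q_i$;*
2. *both $\tilde p_i$ and $\tilde q_i$ lie between $c_i$ and $2\bar c_i$;*
3. *they agree outside $\Omega_i$, and everywhere each is at most $e^{\alpha_0v_i}$ times the other.*

*Proof.* Let $r=\mathbf 1_{\Omega_i}\min\{p_i-c_i,(e^{\alpha_0v_i}-1)c_i\}$, and define $r'$ in the same way from $q_i$. Taking the minimum discards mass at most $\delta_0$, and the indicator discards at most $64\delta_0$. So $c_i+r$ and $c_i+r'$ each have mass at least $1-65\delta_0\ge1/2$.

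Scale down the heavier of $r,r'$ until $c_i+r$ and $c_i+r'$ have the same mass, and call this mass $1-\eta_i$. Then $\tilde p_i=(c_i+r)/(1-\eta_i)$ and $\tilde q_i=(c_i+r')/(1-\eta_i)$ have the three properties. ∎

For non-movers, put $\tilde p_i=\tilde q_i=p_i$ and $\eta_i=0$. Let $P,Q,\tilde P,\tilde Q$ be the four shuffled product laws, and let $\beta=\prod_i(1-\eta_i)$. Property 1 gives $P\ge\beta\tilde P$ and $Q\ge\beta\tilde Q$. In particular, $P(O)\le\beta\tilde P(O)+1-\beta$, and likewise for $Q$.

So if $\tilde P,\tilde Q$ are $(\varepsilon,\delta)$-indistinguishable, then $P,Q$ are $(\varepsilon,\delta+65k\delta_0)$-indistinguishable. It remains to compare $\tilde P$ with $\tilde Q$.

### B.3 A Gradient Bound for Symmetric Events

Fix an event $O$, and let $F(y_1,\dots,y_m)=\Pr[\mathsf{Shuffle}(y)\in O]$. This function is symmetric, with values in $[0,1]$. For $\theta\in[0,1]^m$, let the $Y_i$ be independent with densities
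$$\rho_i=(1-\theta_i)\tilde p_i+\theta_i\tilde q_i .$$
Then $\varphi(\theta)=\mathbb EF(Y)$ is affine in each coordinate.

For $0<\theta_i<1$, define the score $s_i=(\tilde q_i-\tilde p_i)/\rho_i$, with $s_i=0$ where $\rho_i=0$. Whenever $\varphi>0$, we have $\partial_i\ln\varphi=\mathbb E_Fs_i(Y_i)$.

Suppose $\theta_i\in[\vartheta,1-\vartheta]$ with $0<\vartheta\le1/2$. Lemma B.2 gives
$$|s_i|\rho_i\le2u_i\bar c_i,\qquad|s_i|\le u_i/\vartheta.\tag{5}$$
The first bound uses $1-e^{-\alpha_0v_i}\le u_i$. For the second, a short move has $|s_i|\le e^{u_i}-1\le2u_i$. A long move has $u_i=1$ and $\rho_i\ge\vartheta(\tilde p_i+\tilde q_i)$.

**Lemma B.3.** *Let $(t_i,w_i)_{i\in J}$ be a routing with each $w_i\in\{\omega_i,\omega_i'\}$, and suppose $\varphi(\theta)>0$. Suppose that every $i\in J$ satisfies $\theta_i\in[\vartheta,1-\vartheta]$ and $\mathbb E_F|s_i(Y_i)|\le4u_i$. Then, with $C_1=680$, for every $\tau>0$,*
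$$\Big|\sum_{i\in J}\partial_i\ln\varphi\Big|\le C_1\Big(\frac\tau\vartheta\ln\frac1\varphi+\frac1\tau\sum_{i\in J}u_i\min\{t_i,\tau\}\Big).$$

*Proof.* An index with $t_i>\tau$ contributes at most $4u_i$ to the left side, which its own term on the right covers. So assume $t_i\le\tau$ for all $i\in J$. Put
$$\ell=\ln(1/\varphi),\qquad V=\sum_{i\in J}t_iu_i,\qquad\lambda=\frac{\vartheta}{128\tau}.$$

*Step 1: splitting the score.* For $i\in J$, $j\in[m]$ and $y,y'\in\Omega_i$, define
$$h_{ij}(y,y')=\frac{w_{ij}\mathbf 1[y,y'\notin B_{ij}]}{\rho_i(\Omega_i)\sum_lw_{il}\mathbf 1[y,y'\notin B_{il}]}.$$
Set $h_{ij}=0$ elsewhere. The sum in the denominator is at least $1/2$, by the definition of $\Omega_i$. Also $\rho_i(\Omega_i)\ge1-128\delta_0\ge1/2$. Thus $h_{ij}$ is symmetric in $(y,y')$ and is at most $4w_{ij}$. Let
$$D_{ij}(y,y')=h_{ij}(y,y')\big(s_i(y)-s_i(y')\big),\qquad s_{ij}(y)=\int D_{ij}(y,y')\rho_i(y')\,dy'.$$
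The score $s_i$ vanishes outside $\Omega_i$ and has mean zero under $\rho_i$. Therefore $\sum_js_{ij}=s_i$.

Write $a_i=u_i+|s_i|$. Then $a_i\le2u_i/\vartheta$ and $\mathbb E_Fa_i(Y_i)\le5u_i$. By (5) and $\int\bar c_i\le2$, we also have $\mathbb Ea_i(Y_i)\le5u_i$. Finally, (5) and $\rho_i\le2\bar c_i$ give
$$|D_{ij}(y,y')|\rho_i(y')\le8w_{ij}\,a_i(y)\,\bar c_i(y')\,\mathbf 1[y'\notin B_{ij}].\tag{6}$$

*Step 2: transferring the score.* For $j\ne i$, let
$$Z_{ij}=D_{ij}(Y_i,Y_j)\,\rho_i(Y_j)/\rho_j(Y_j).$$
Outside $B_{ij}$ we have $\bar c_i\le2c_j/\kappa_{ij}\le2\rho_j/\kappa_{ij}$. By (6), the numerator of $Z_{ij}$ therefore vanishes wherever $\rho_j$ does. It follows that
$$\mathbb E[Z_{ij}\mid Y_i]=s_{ij}(Y_i),\qquad|Z_{ij}|\le\frac{32u_iw_{ij}}{\vartheta\kappa_{ij}},\qquad\mathbb E\big[|Z_{ij}|\bigm|Y_i\big]\le16w_{ij}a_i(Y_i).\tag{7}$$

Given the other coordinates, the expectation of $FZ_{ij}$ is
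$$\iint F\cdot D_{ij}(y,y')\rho_i(y)\rho_i(y')\,dy\,dy'.$$
This is zero, because $F$ is symmetric and $D_{ij}$ is antisymmetric. Consequently,
$$\sum_{i\in J}\partial_i\ln\varphi=\mathbb E_F\sum_{i\in J}s_{ii}(Y_i)+\mathbb E_F\sum_{i\in J}\sum_{j\ne i}\big(s_{ij}(Y_i)-Z_{ij}\big).\tag{8}$$

*Step 3: the first sum.* The variables $s_{ii}(Y_i)$ are independent, and they are centered by antisymmetry. By (6) and (4), $|s_{ii}|\le16w_{ii}a_i\le64t_i/\vartheta$. Also $\mathbb E|s_{ii}(Y_i)|\le80u_i$. So their second moments sum to at most $5120V/\vartheta$. Facts A.1 and A.2, applied with $\pm\lambda$, bound the first term of (8) in absolute value by
$$128\tau\ell/\vartheta+40V/\tau.$$

*Step 4: the second sum.* The double sum in (8) is four times the average, over all $I\subseteq[m]$, of
$$W_I=\sum_{i\in I\cap J}\sum_{j\notin I}\big(s_{ij}(Y_i)-Z_{ij}\big).$$
Fix $I$ and condition on $Y_I=(Y_i)_{i\in I}$. The variables $X_j=\sum_{i\in I\cap J}Z_{ij}$, for $j\notin I$, are then independent. Moreover, $W_I=\sum_{j\notin I}(\mathbb E[X_j\mid Y_I]-X_j)$.

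For dyadic $t\le\tau$, let $R_{jt}=\sum_{i\in I\cap J:\,t_i=t}|Z_{ij}|$. By (4) and (7), $R_{jt}\le64t/\vartheta$. Summing geometric series gives $|X_j|\le128\tau/\vartheta=1/\lambda$, and
$$X_j^2\le2\sum_tR_{jt}\sum_{t'\le t}R_{jt'}\le\frac{256}\vartheta\sum_ttR_{jt}.$$
By (7) and $\sum_jw_{ij}=1$,
$$\sum_{j\notin I}\mathbb E[X_j^2\mid Y_I]\le\frac{4096}\vartheta\sum_{i\in I\cap J}t_ia_i(Y_i)=:\Sigma .$$
Fact A.1, applied conditionally on $Y_I$, gives $\mathbb E\exp(\pm\lambda W_I-\lambda^2\Sigma)\le1$. Fact A.2 now yields
$$|\mathbb E_FW_I|\le\ell/\lambda+\lambda\,\mathbb E_F\Sigma\le128\tau\ell/\vartheta+160V/\tau.$$
Substituting both estimates into (8) proves the lemma. ∎

Short moves always satisfy the hypothesis $\mathbb E_F|s_i(Y_i)|\le4u_i$, since $|s_i|\le2u_i$. The next lemma verifies it for long moves.

**Lemma B.4.** *Let $i$ be a long move, with $0<\theta_i<1$ and $\varphi=\varphi(\theta)>0$. If $N_i\ge9C_1^2\ln(2/\varphi)$, then $\mathbb E_F|s_i(Y_i)|\le4$.*

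*Proof.* Let $\varphi_z$ be the value of $\varphi$ when $\theta_i$ is replaced by $z$. Then $\varphi_{1/2}=(\varphi_0+\varphi_1)/2\ge\varphi/2$.

At $z=1/2$ we have $|s_i|\le2$. So Lemma B.3 applies there, with $\vartheta=1/2$, to the routing of $\{i\}$ by $\omega_i'$. Taking $\tau=(N_i\ln(2/\varphi))^{-1/2}$ gives
$$\frac{|\varphi_1-\varphi_0|}{\varphi_{1/2}}\le3C_1\sqrt{\ln(2/\varphi)/N_i}\le1.$$
Hence $\varphi\ge\min\{\varphi_0,\varphi_1\}\ge\varphi_{1/2}/2$. At the original $\theta$, the bound $|s_i|\rho_i\le\tilde p_i+\tilde q_i$ gives $\mathbb E_F|s_i(Y_i)|\le(\varphi_0+\varphi_1)/\varphi\le4$. ∎

### B.4 Completing the Proof of Theorem 4.1

We show that $\tilde P(O)\le e^{C\mathcal E}\tilde Q(O)+\delta$. The other direction is symmetric. We may assume $\tilde P(O)>\delta$.

Let $\ell(z)=-\ln\varphi(z,\dots,z)$. Then $\ell(0)<L$. Since $\varphi(z,\dots,z)\ge(1-z)^m\tilde P(O)$, the function $\ell$ is finite and smooth on $[0,1)$.

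We have $\mathcal E\ge\Psi(1)>0$, so we can choose $\tau\in(0,1]$ with $\tau L+\Psi(\tau)/\tau\le2\mathcal E$. Set
$$\gamma=\frac1{3C_1},\qquad C_2=\frac{256}{\gamma^2},\qquad A=\frac{64\Psi(\tau)}{(\gamma\tau)^2},\qquad\ell^*=L+C_2\mathcal E+1.$$
For a large enough universal $C\ge C_2$, every long move has $N_i\ge9C_1^2(1+\ell^*)$.

Consider any $z\in(0,1)$ with $\ell(z)\le\ell^*$. By Lemma B.4, we may apply Lemma B.3 to the routing of Lemma B.1. We do so with $\vartheta=\min\{z,1-z\}$, and with $\gamma\tau\sqrt\vartheta$ in place of $\tau$. Since $\Psi$ is nondecreasing,
$$|\ell'(z)|\le\frac{C_1}{\sqrt\vartheta}\Big(\gamma\tau\ell(z)+\frac{64\Psi(\tau)}{\gamma\tau}\Big)=\frac\tau{3\sqrt\vartheta}\big(\ell(z)+A\big).$$
We have $\int_0^1\vartheta^{-1/2}dz=2\sqrt2<3$. So, up to the first time $\ell$ reaches $\ell^*$, Grönwall's inequality gives
$$\ell(z)-\ell(0)\le(e^\tau-1)(\ell(0)+A)\le2\tau(L+A)\le C_2\mathcal E.$$
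This keeps $\ell$ below $\ell^*-1$. Hence $\ell^*$ is never reached, and the bound holds on all of $[0,1)$. Letting $z\to1$ gives $\tilde Q(O)\ge e^{-C_2\mathcal E}\tilde P(O)$. Together with Section B.2, this proves the theorem. ∎

## C Omitted Proofs from Section 5

Rescale the metric so that $\alpha_0=1$ and $u=v$. In this appendix, $N,G,\Psi$ are computed with $\kappa_{ij}=e^{-d(x_i,x_j)}$. Write $d(y,T)=\min_{i\in T}d(y,x_i)$, with $d(y,\emptyset)=\infty$.

For the upper bound, take any admissible $x'$. All its moves are short. The weights of Section 3 for the pair $(x,x')$ are at least $e^{-2}\kappa_{ij}$. So the profile of the pair is at most $G(e^{-2}t)$, and its integral over $[0,\tau]$ is at most $e^2\Psi(\tau)$. Theorem 4.1 now gives the upper bound.

For the lower bound, assume $u\ne0$. The function $\Psi(\tau)/\tau^2$ is continuous and tends to infinity as $\tau\to0$. If $\Psi(1)\le L$, choose $\tau\in(0,1]$ with $\Psi(\tau)/\tau^2=L$. Otherwise take $\tau=1$. Put $\Delta=\Psi(\tau)/\tau$. In both cases $\tau L\le\Delta$, so
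$$\mathcal E(x,v,\delta)\le2\Delta.\tag{9}$$

### C.1 Constructing the Layers

**Lemma C.1.** *There is a 1-Lipschitz function $h:\mathcal X\to[0,\infty)$ with the following property. Let $l(i)=\lfloor h(x_i)\rfloor$ and $S_l=\{i:l(i)=l\}$. Then*
$$\sum_i2^{-l(i)}u_i\ge\Delta/2,\qquad\sum_{l\ge0}4^{-l}N(S_l)\le72\Delta/\tau.$$

*Proof.* For $l\ge0$, let $t_l=\tau2^{-l}$, and let $T_l$ attain $G(t_l)$. These sets are nonempty for large $l$.

Since $G\ge0$, we have $t_lN(T_l)\le u(T_l)$. It follows that $G(t_l)\le u(T_l)\le2G(t_{l+1})$. Because $G$ is nonincreasing,
$$\int_{t_l}^{2t_l}G\ \le\ t_lu(T_l)\ \le\ 8\int_{t_{l+2}}^{t_{l+1}}G.$$
Summing over $l$ gives $\Delta\le\sum_l2^{-l}u(T_l)\le8\Delta$. Hence also $\sum_l4^{-l}N(T_l)\le8\Delta/\tau$.

Define $h(y)=\min_l(l+d(y,T_l))$. If $i\in T_l$, then $l(i)\le l$. Thus $\sum_{l:\,i\in T_l}2^{-l}\le2\cdot2^{-l(i)}$, which proves the first claim.

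If $i\in S_l$, then $d(x_i,T_r)<l+1-r$ for some $r\le l$. By the triangle inequality, $N(S_l)\le\sum_{r\le l}e^{l+1-r}N(T_r)$. Therefore
$$\sum_l4^{-l}N(S_l)\le\frac e{1-e/4}\sum_r4^{-r}N(T_r)\le72\Delta/\tau.\qquad∎$$

Since $h$ is 1-Lipschitz,
$$d(y,S_l)\ge\operatorname{dist}\big(h(y),[l,l+1]\big).\tag{10}$$
In particular, $\sum_le^{-d(y,S_l)}\le1+2/(1-e^{-1})<5$ for every $y\in\mathcal X$.

### C.2 Choosing the Moves

Take two points of $\mathcal X$ at distance at least $\frac12\max_iu_i$. Choose one of them, $o$, uniformly at random. Independently, choose a uniform phase $\xi\in[0,2\pi)$ and a uniform residue $r$ modulo 5. Define the 1-Lipschitz function
$$w(y)=\sin(d(y,o)+\xi).$$

Let $u_i>0$. With probability at least $1/2$, we have $d(x_i,o)\ge u_i/4$. In that case, let $z_i$ be the point at distance $u_i/4$ from $x_i$ on a geodesic to $o$. Then
$$w(z_i)-w(x_i)=-2\sin(u_i/8)\cos\big(d(x_i,o)-u_i/8+\xi\big).$$
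With probability $1/3$ over $\xi$, this is at least $\sin(u_i/8)\ge u_i/10$.

Let $J$ consist of the $i$ for which $z_i$ is defined, $w(z_i)-w(x_i)\ge u_i/10$, and $l(i)\equiv r\pmod5$. Each $i$ with $u_i>0$ lies in $J$ with probability at least $1/30$. By Lemma C.1, we can fix $o,\xi,r$ so that
$$\sum_{i\in J}2^{-l(i)}u_i\ge\Delta/60.\tag{11}$$
Set $x_i'=z_i$ for $i\in J$, and $x_i'=x_i$ otherwise.

### C.3 The Randomizer and the Test Statistic

For each $l$ with $S_l\ne\emptyset$ and each $\sigma\in\{\pm1\}$, let
$$\Pr[\mathcal A(y)=(l,\sigma)]=\tfrac1{20}\exp\big(-\max\{d(y,S_l),\ 2-\sigma w(y)\}\big).$$
These probabilities have a sum $p(y)\le1/2$. With the remaining probability, $\mathcal A$ outputs $\bot$.

Each displayed probability has a 1-Lipschitz logarithm, and hence so does $p$. Since $p\le1/2$,
$$\frac{1-p(y)}{1-p(y')}\le1+\big(1-e^{-d(y,y')}\big)\frac{p(y')}{1-p(y')}\le e^{d(y,y')}.$$
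Thus $\mathcal A$ is $(1,0)$-$d_{\mathcal X}$-DP on all of $\mathcal X$.

Put $f(l,\sigma)=\sigma2^{-l}$ when $l\equiv r\pmod5$, and $f=0$ on all other outputs. Let $W$ be the sum of $f$ over the $m$ reports, which is a function of the shuffled output. Write $P,\mathbb E$ for probability and expectation under $x$, and $P',\mathbb E'$ under $x'$.

**Lemma C.2.** *Let $c_1=1/(60\cdot3200)$. For $0<\lambda\le1/3200$,*
$$\mathbb E'W-\mathbb EW\ge c_1\Delta,\qquad\mathbb E'e^{\lambda W}\ge e^{c_1\lambda\Delta}\,\mathbb Ee^{\lambda W}.$$
*Under either dataset, the moment generating function of the centered $W$ is at most $\exp(10s^2\Delta/\tau)$ at every $s\in[-1,1]$.*

*Proof.* Let $i\in J$, $l=l(i)$ and $y\in\{x_i,x_i'\}$. Since $d(y,S_l)\le1/4$, the output $(l,\sigma)$ has probability $e^{\sigma w(y)-2}/20$. For every other $l'\equiv r\pmod5$, (10) gives $d(y,S_{l'})>3$, so both signs at level $l'$ are equally likely.

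The mean of $f(\mathcal A(y))$ is therefore $2^{-l}\sinh(w(y))/(10e^2)$. It increases by at least $2^{-l}u_i/800$ from $x_i$ to $x_i'$. With (11), this proves the first inequality.

For every $y\in\mathcal X$, the second moment $m_2(y)$ of $f(\mathcal A(y))$ satisfies
$$m_2(y)\le\tfrac1{10}\sum_{l'}4^{-l'}e^{-d(y,S_{l'})}.\tag{12}$$
By (10), $m_2(x_i)\le\frac1{10}\sum_{l'}2^{-l'}e^{1-|l-l'|}\le2\cdot2^{-l}$.

Write $e^{\lambda f}=1+\lambda f+R$, where $0\le R\le\lambda^2f^2$. By the privacy of $\mathcal A$, the mean of $R$ decreases by at most $u_i\lambda^2m_2(x_i)$ from $x_i$ to $x_i'$. So the mean of $e^{\lambda f}$ increases by at least
$$\lambda2^{-l}u_i\big(\tfrac1{800}-2\lambda\big)\ge\lambda2^{-l}u_i/1600.$$
This mean is at most 2, so its logarithm increases by at least $\lambda2^{-l}u_i/3200$. Independence and (11) give the second inequality.

Finally, every item moves by at most $1/4$. By (12) and Lemma C.1, the second moments under either dataset sum to at most $\frac{e^{1/4}}{10}\cdot72\Delta/\tau\le10\Delta/\tau$. Since $|f|\le1$, Fact A.1 gives the last claim. ∎

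### C.4 Completing the Proof of Theorem 5.1

Suppose $P$ and $P'$ are $(\varepsilon,\delta)$-indistinguishable. Put $K=320/c_1^2$.

*Case 1: $\Delta/\tau\le KL$.* Let $\lambda=(160K)^{-1/2}$, which is at most $1/3200$, and let $\Phi=e^{\lambda W}$. By Lemma C.2 and Jensen's inequality,
$$\mathbb E'\Phi^4\le\exp\big(4\lambda\mathbb E'W+160\lambda^2KL\big)\le(\mathbb E'\Phi)^4/\delta.$$
The measure $(P'-e^\varepsilon P)_+$ has mass at most $\delta$, and it is at most $P'$. Hölder's inequality gives
$$\mathbb E'\Phi\le e^\varepsilon\,\mathbb E\Phi+\delta^{3/4}(\mathbb E'\Phi^4)^{1/4}\le e^\varepsilon\,\mathbb E\Phi+\sqrt\delta\,\mathbb E'\Phi.$$
By Lemma C.2 again,
$$\varepsilon\ge c_1\lambda\Delta+\ln(1-\sqrt\delta)\ge c_1\lambda\Delta-2\sqrt\delta.$$

*Case 2: $\Delta/\tau>KL$.* By the choice of $\tau$, we have $\tau=1$ and $\Delta>K$. Let $O=\{W\ge\mathbb EW+c_1\Delta/2\}$. Lemma C.2 and Chernoff's bound with $s=c_1/40$ give
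$$\max\{P(O),\,P'(O^c)\}\le e^{-c_1^2\Delta/160}\le e^{-2}.$$
Since $P'(O)-\delta\ge1-e^{-2}-e^{-1}>e^{-1}$, we obtain
$$\varepsilon\ge c_1^2\Delta/160-1\ge c_1^2\Delta/320.$$

In both cases, (9) gives $\varepsilon\ge c\,\mathcal E(x,v,\delta)-2\sqrt\delta$ for a universal constant $c>0$. ∎
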